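\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\cA}{\mathcal A}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\title{Fewer than $\sqrt n$ linear solves for monotone horizontal linear
complementarity problems:\\ a randomized method in an oracle model}
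\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interior point methods halve the complementarity gap of a monotone
horizontal linear complementarity problem (HLCP) of order $n$ with
$O(\sqrt n)$ linear solves. As far as we know, the exponent $1/2$ has not
been lowered in general, even for linear programming. We study it in a model
where the matrices are accessed only through exact solves with a positive
definite, possibly dense, shift and through the transposed solves. All other
computation is free. In this model we prove that:
\begin{itemize}
\item from a centered point of any monotone HLCP, a randomized method reduces
the gap by a factor $\varepsilon$ with $O(n^{1/2-c}\log(1/\varepsilon))$
solves in expectation, where $c=10^{-6}$;
\item the same bound holds, with an explicit starting point, for the extended
problem with two-sided bounds and a positive semidefinite matrix;
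\item every deterministic method needs $\Omega(\sqrt n)$ solves to halve the
gap of some monotone HLCP.
\end{itemize}
These bounds count solves. No improvement in running time is claimed.
\end{abstract}

\section{Introduction}

Let $M,H_1,\dots,H_m\in\R^{n\times n}$, $q\in\R^n$ and positive vectors
$d_1,\dots,d_{m-1}$ be given. The extended horizontal linear complementarity
problem (EHLCP) \cite{SG} asks for nonnegative $w,x_1,\dots,x_m\in\R^n$ with
\[
Mw=q+\sum_{i=1}^mH_ix_i,\quad w\tr x_1=0,\quad
x_i\le d_i,\quad (d_i-x_i)\tr x_{i+1}=0\quad(i<m).
\]
Two cases concern us.
\begin{itemize}
\item For $m=1$ we have the HLCP
\begin{equation}\label{hlcp}
Mw=q+Hx,\qquad x,w\ge0,\qquad x\tr w=0 .
\end{equation}
It is \emph{monotone} if $Mw=Hx$ implies $x\tr w\ge0$. The optimality
conditions of linear and convex quadratic programs are of this kind.
\item For $m=2$ and $M=H_2=I$ we have
\begin{equation}\label{box}
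w=q+H_1x_1+x_2,\quad w,x_2\ge0,\quad 0\le x_1\le d,\quad
w\tr x_1=(d-x_1)\tr x_2=0,
\end{equation}
which models bilateral obstacles and markets with price controls.
\end{itemize}

Li and Wu \cite{LW} gave max-min iterations for the EHLCP, and for
\eqref{box} in particular. These converge under a spectral radius or norm
condition. Newton-type and accelerated methods are left there for future
work. The basic question about such methods is how many linear systems they
must solve when nothing is assumed about conditioning.

For monotone problems the classical answer is $O(\sqrt n\log(1/\varepsilon))$,
due to Renegar \cite{Re} for linear programs and to Kojima, Mizuno and Yoshise
\cite{KMY} for complementarity problems. For linear programs, Lee and Sidford
\cite{LS} replaced $n$ by the rank, up to logarithmic factors, which leaves
the worst case unchanged. Smaller exponents are known for special structures,
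such as unit-capacity flows \cite{Ma} and symmetric M-matrices \cite{Vl}. Ma,
V\'egh and Vladu \cite{MVV} recently improved the dependence on the handicap
for sufficient matrices, and their bound is still of order $\sqrt n$ in the
monotone case. In the other direction, Todd and Ye \cite{TY} proved an
$\Omega(n^{1/3})$ bound for a class of interior point methods. Whether the
general upper bound can be lowered is raised, for example, in \cite{Vl}. We
treat this as a question of oracle complexity, as has been done for
matrix-vector products \cite{Ne,DEM,KOS}.

\medskip
Our contributions, in the model of Definition~\ref{def:solve}, are these.
\begin{itemize}
\item {\bf A bound below $\sqrt n$:} From a centered point of any monotone
HLCP, an expected number $O(n^{1/2-c}\log(1/\varepsilon))$ of solves suffices,
with $c=10^{-6}$ (Theorem~\ref{thm:main}). Each solve has one right-hand side.
No symmetry, sparsity or conditioning is assumed.
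\item {\bf Two-sided bounds:} The same holds for \eqref{box} with positive
semidefinite $H_1$, from an explicit starting point (Theorem~\ref{thm:box}).
\item {\bf Randomization is necessary:} Deterministic methods need
$\Omega(\sqrt n)$ solves, already for linear programs
(Theorem~\ref{thm:lower}).
\end{itemize}
The method is not practical. Some of its shifts are dense, and its work
between solves, which includes finding fixed points, is not shown to be
polynomial. The lower bound allows the same freedoms, so they alone do not
explain the gain. We have not optimized $c$.

The idea is as follows. Halving the gap amounts to refuting a convex set of
nonnegative multipliers of $1$-norm $O(\sqrt n)$. We measure progress by an
entropy whose range is $O(\sqrt n\log n)$. Moves of small entropy are nearly
sparse, and a random sketch determines the matrix on sparse vectors. This
alone gains nothing, because a sketch of size $s$ covers fewer than $s$
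coordinates. The main task is to reuse the same sketches many times.
Rescaling the coordinates already found changes the matrix by a term of low
rank. Its large rows can be located cheaply and then removed from the
estimates by complementarity.

Several ingredients are borrowed. The cuts of Lemma~\ref{lem:cut} are a
variant of those of Solodov and Svaiter \cite{SS}. Sketches of constrained
quadratic problems appear in \cite{PW}. Correcting a matrix model by rank-one
steps under a Frobenius norm budget is an idea of Karmarkar, O'Carroll and
Sidford \cite{KOS}. We also use multiplicative weights \cite{AHK}, a fixed
point as in calibrated forecasting \cite{FH}, a union bound over short
histories as in adaptive data analysis \cite{Dw}, and a resisting oracle
\cite{Ne}.

Section 2 gives a dual form of the halving step. Section 3 builds a
preconditioner from the sketches. Section 4 contains the method and its
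analysis, Section 5 the lower bound, and Section 6 some closing remarks.

\medskip
We use the following notation. The norm $\|\cdot\|$ is Euclidean or spectral,
$\|z\|_Q^2=z\tr Qz$, $e$ is the all-ones vector and $e_i$ is a coordinate
vector. Positive definite and semidefinite matrices need not be symmetric. A
\emph{contraction} is a matrix $X\in\R^{n\times n}$ with $\|X\|\le1$. The
vector $z_\cX$ is $z$ with the entries outside $\cX$ set to zero, and
$G_{\cY\cX}$ is a submatrix of $G$.

For $z=(x,w)\in\R^{2n}$ put $z^\pm=(x\pm w)/\sqrt2$ and
\[
[z,z']=x\tr w'+w\tr x'=(z^+)\tr z'^+-(z^-)\tr z'^-,\qquad [z]=[z,z].
\]
The coordinates $i$ and $\bar i=i\pm n$ form a \emph{pair}. A set of pairs is
also regarded as a set of coordinates. A \emph{scaling} is a positive diagonal
matrix $D$ with $D_{ii}D_{\bar i\bar i}=1$. It preserves $[\cdot,\cdot]$, and
$|[z,z']|\le\|z\|_D\|z'\|_D$. For a contraction $X$ let
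\[
N_Xz=z^+-Xz^- .
\]
The singular values of $N_X$ lie in $[1,\sqrt2]$, and $[z]\le0$ on $\ker N_X$.

From now on \eqref{hlcp} is monotone and $\Gamma=\{(x,w):Mw=Hx\}$. If $B$ is
positive definite, monotonicity shows that $H+MB$ is nonsingular. Hence there
is exactly one $(x,w)\in\Gamma$ with $w+Bx=u$, and it has $x=J_Bu$, where
$J_B=(H+MB)^{-1}M$.

\begin{definition}\label{def:solve}
In one \emph{solve}, a method chooses a positive definite $B$ and a vector
$u$, and receives its choice of $J_Bu$ or $J_B\tr u$. It has no other access
to $M$ and $H$. Arithmetic is exact, and only solves are counted.
\end{definition}

For $M=I$, a solve is one linear system with $H+B$ or its transpose. A Newton
step of a feasible interior point method is a solve with diagonal $B$.

\begin{definition}
A point $(x,w)\ge0$ with $Mw=q+Hx$ is \emph{feasible}, and its \emph{gap} is
$x\tr w$. It is \emph{$\mu$-centered}, for $\mu>0$, if also $x_iw_i\ge\mu$ for
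all $i$ and $x\tr w\le2n\mu$.
\end{definition}

\begin{lemma}\label{lem:cayley}
The matrix $S=2J_I\tr-I$ is a contraction, and $\Gamma=\{p:p^-=S\tr p^+\}$.
\begin{description}
\item[$(i)$] For $p\in\Gamma$ and all $z$, $[p,z]=(p^+)\tr N_Sz$ and
$\|N_Sp\|\le[p]^{1/2}$.
\item[$(ii)$] For a scaling $\Sigma$, a solve for $\Sigma\Gamma$ costs one
solve for $\Gamma$. If $\Sigma$ differs from $I$ on $l$ pairs and $S'$ is the
contraction of $\Sigma\Gamma$, then $\operatorname{rank}(S'-S)\le2l$.
\end{description}
\end{lemma}
\begin{proof}
On $\Gamma$ we have $x=J_I(x+w)$ and $\|p^-\|\le\|p^+\|$. This gives the first
statement and the identity in $(i)$. The Cauchy--Schwarz inequality on
$\Gamma$ gives $|[p',p]|\le\|p'^+\|[p]^{1/2}$ for all $p'\in\Gamma$, which
completes $(i)$. For $\Sigma=\operatorname{diag}(C,C^{-1})$, the operator
$J_B$ becomes $CJ_{CBC}C$. The vectors of $\Gamma$ that vanish on the $l$
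pairs also lie in $\Sigma\Gamma$, which bounds the rank.
\end{proof}

Throughout, $n$ exceeds a sufficiently large absolute constant, implied
constants are absolute, and
\begin{equation}\label{par}
K=\sqrt n,\quad \omega=K^{10^{-5}},\quad a=\omega^{-84},\quad
R=\lceil\omega^{171}\rceil,\quad T=\lceil K\omega^{-1040}\rceil,\quad
b=\lceil T\omega^{86}\rceil .
\end{equation}
Thus $T\approx K^{0.9896}$, and every fixed power of $\ln n$ is $o(\omega)$.
Ties are broken by a fixed measurable rule.

\section{The dual form}

Our goal is to pass from a $\mu$-centered point to a $\mu/2$-centered one.
After a scaling and division by $\sqrt{n\mu}$, the given point is a vector
$v\in\R^{2n}$ with $v_i=v_{\bar i}\ge1/K$ and $[v]\le4$. We keep the names
$\Gamma$ and $S$. The task is to find
\begin{equation}\label{goal}
\zeta\in v+\Gamma,\qquad \zeta>0,\qquad
2\zeta_i\zeta_{\bar i}\ge1/n\quad(i\le n),\qquad [\zeta]\le2 .
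\end{equation}

For $\lambda\in\R^{2n}_+$ put $\nu_i=(2\lambda_i\lambda_{\bar i})^{1/2}$. For
a subspace $\cP\subseteq\Gamma$, let $\cZ(\cP)$ be the set of all
$\xi=(\lambda,\pi)\in\R^{2n}_+\times\Gamma$ such that
\begin{equation}\label{Z}
[v]-2v\tr\lambda+\frac2K\sum_{i=1}^n\nu_i-[\pi]\ge2,\qquad
[p,\lambda-v-\pi]=0\quad\text{for all }p\in\cP .
\end{equation}
This set is convex, and it shrinks when $\cP$ grows.

\begin{lemma}\label{lem:dual}
\begin{description}
\item[$(i)$] Every $(\lambda,\pi)\in\cZ(\cP)$ satisfies $\|\lambda\|_1\le4K$,
$[\pi]\le2$ and $[\lambda-v]-[\pi]\ge\max\{1,[\lambda]/2\}$.
\item[$(ii)$] If $\cZ(\cP)$ is empty, then $v+\cP$ contains a solution of
\eqref{goal}.
\end{description}
\end{lemma}
\begin{proof}
$(i)$ Since $2\nu_i/K\le\sqrt2\,v_i(\lambda_i+\lambda_{\bar i})$, the
inequality in \eqref{Z} gives $(2-\sqrt2)v\tr\lambda+[\pi]\le2$. This proves
the first two bounds. As $[\lambda]=\sum\nu_i^2$, it also gives
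\[
[\lambda-v]-[\pi]\ge1+\sum_{i=1}^n(\nu_i-1/K)^2\ge\tfrac12\sum_{i=1}^n\nu_i^2 .
\]

$(ii)$ Minimize the convex function $[\zeta]$ over $\zeta=v+\pi>0$,
$\pi\in\cP$, subject to $\ln\zeta_i+\ln\zeta_{\bar i}\ge-\ln(2n)$. The point
$v$ is strictly feasible. The minimum is attained because
$2v\tr\zeta=[\zeta]+[v]-[\pi]\le[\zeta]+4$. The optimality conditions give
$t_i\ge0$, vanishing on inactive constraints, such that
$(\lambda_i,\lambda_{\bar i})=t_i(\zeta_i,\zeta_{\bar i})$ satisfies
$[p,\lambda-\zeta]=0$ for all $p\in\cP$. Then $\nu_i=t_i/K$ and
$[\zeta,\lambda]=\sum\nu_i/K$. So the left side of the inequality in \eqref{Z}
equals
\[
[v]+2[\pi,\lambda]-[\pi]=[v]+2[\pi,\zeta]-[\pi]=[\zeta].
\]
Since $\cZ(\cP)$ is empty, $[\zeta]<2$.
\end{proof}

The method will enlarge an explicitly known $\cP$, and it halts as soon as
$\cZ(\cP)$ is empty. All statements about its progress assume that this has
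not yet happened. The next lemma describes what one solve can exclude.

\begin{lemma}\label{lem:cut}
Let $Q$ be a known symmetric positive definite matrix with $[z]\le\|z\|_Q^2$
for all $z$. There is a linear map $p_Q:\R^{2n}\to\Gamma$, each value of which
costs one solve, with the following property. If $p_Q(y)\in\cP$, then
\[
\|\lambda-v-y\|_Q^2\ge\max\{1,[\lambda]/2\}
\qquad\text{for all }(\lambda,\pi)\in\cZ(\cP).
\]
\end{lemma}
\begin{proof}
Diagonalize $[\cdot,\cdot]$ in a $Q$-orthonormal basis. There are $n$ negative
eigenvalues and $n$ eigenvalues in $(0,1]$. Let $\mathcal N$ be the span of
the negative eigenvectors. Then $[z+z']\le\|z\|_Q^2$ for all $z$ and all
$z'\in\mathcal N$. The form is negative definite on $\mathcal N$, so
$\mathcal N=\{(x,-Bx)\}$ with $B$ positive definite. Hence
$\Gamma\cap(y+\mathcal N)$ is a single point $p=p_Q(y)$, found by one solve.
With $z=\lambda-v$ we have $[p,z]=[p,\pi]$, and so
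\[
\|z-y\|_Q^2\ge[z-p]=[z]-[\pi]+[p-\pi]\ge[z]-[\pi].
\]
Now apply Lemma~\ref{lem:dual}$(i)$.
\end{proof}

Progress is measured by the convex function
\[
\Phi(\lambda,\pi)=\sum_{i=1}^{2n}\rho(\lambda_i)+K[\pi],\qquad
\rho(t)=(t+a)\ln(1+t/a)-t .
\]
Since $0\le\rho(t)\le t\ln(1+t/a)$, we have $0\le\Phi=O(K\ln n)$ on
$\cZ(\cP)$. Put $h(\lambda)_i=\sqrt{\lambda_i+a}$.

\begin{remark}\rm
Replacing $\pi$ by a projection onto $\cP$ in the semidefinite form
$[\cdot,\cdot]$ preserves \eqref{Z} and does not increase $[\pi]$. So the
method knows the $\lambda$-parts of all sublevel sets used below, and it can
choose minimizers with $\pi\in\cP$, without further solves. These sets are
compact modulo the vectors $\pi\in\Gamma$ with $[\pi]=0$, which play no role.
\end{remark}

\begin{lemma}\label{lem:pot}
Let $\Psi=\Phi+\sum_i\kappa_i\rho(\lambda_i)+\psi(\lambda)$, where
$\kappa_i\ge0$ and $\psi$ is convex and continuous.
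\begin{description}
\item[$(i)$] If $\xi$ minimizes $\Psi$ on $\cZ(\cP)$, $\xi'\in\cZ(\cP)$ and
$\eta=h(\lambda')-h(\lambda)$, then
\[
\sum_i(1+\kappa_i)\eta_i^2+K[\pi'-\pi]\le\Psi(\xi')-\Psi(\xi).
\]
\item[$(ii)$] Let $\lambda,\lambda'\ge0$, $\eta=h(\lambda')-h(\lambda)$ and
$\sigma\ge a$. If $\max\{\lambda_i,\lambda'_i\}\le3\sigma$ or
$\max\{\lambda_i,\eta_i^2\}\le\sigma$, then
$(\lambda_i'-\lambda_i)^2\le16\sigma\eta_i^2$. If $\lambda_i\le\sigma$ and
$\lambda_i'>3\sigma$, then $\eta_i^2\ge\sigma/4$.
\item[$(iii)$] Let $\xi^0,\dots,\xi^l$, $l\le n$, be minimizers of $\Psi$ for
an increasing sequence of subspaces $\cP$. Then
\[
\sum_i\max_t\big(h(\lambda^t)_i-h(\lambda^0)_i\big)^2
\le O(\ln^2n)\,\big(\Psi(\xi^l)-\Psi(\xi^0)\big).
\]
If $\Psi(\xi^l)-\Psi(\xi^0)=O(K\ln n)$, then only $O(K^{0.97}\ln^3n)$
coordinates have $\max_t\lambda^t_i>K^{0.03}$.
\end{description}
\end{lemma}
\begin{proof}
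By first-order optimality, $\Psi(\xi')-\Psi(\xi)$ is at least the Bregman
divergence of $\Psi-\psi$. So $(i)$ follows from
$s\ln(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$. Part $(ii)$ follows from
$\lambda_i'-\lambda_i=\eta_i\,(h(\lambda)_i+h(\lambda')_i)$.

For $(iii)$ we use the Rademacher--Menshov argument. Each interval $[0,t]$ is
a union of $O(\ln n)$ dyadic intervals. By the Cauchy--Schwarz inequality, the
left side is at most $O(\ln n)$ times the sum of
$\|h(\lambda^{t'})-h(\lambda^t)\|^2$ over all dyadic $[t,t']\subseteq[0,l]$.
By $(i)$, the intervals of any one length contribute at most
$\Psi(\xi^l)-\Psi(\xi^0)$. Finally, at most $12K^{0.97}$ coordinates have
$\lambda^0_i>K^{0.03}/3$, and $(ii)$ applies to the others.
\end{proof}

If a set of pairs is much smaller than $n$, we can cheaply decide which side
of each pair is nearly zero.

\begin{lemma}\label{lem:class}
Given at most $K^{1.01}$ pairs, $O(K^{0.97}\ln^3n)$ solves suffice to enlarge
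$\cP$, to mark one coordinate of each pair as \emph{low}, and to mark at most
$K^{0.7}$ low coordinates as \emph{exceptional}, so that the following holds.
On $\cZ(\cP)$, the sum of $\lambda_i$ over the low coordinates that are not
exceptional is at most $K^{0.8}$.
\end{lemma}
\begin{proof}
Let $\beta=K^{-0.3}$ and $\Psi=\Phi+K^{0.25}\sum(\beta-\lambda_i)_+$, the sum
running over the coordinates of the given pairs. Then $0\le\Psi=O(K\ln n)$.
For $t=0,1,\dots$, let $\xi^t$ minimize $\Psi$ on $\cZ(\cP)$. Add to $\cP$ the
vector $p_I(\lambda^t-v)$, and also $p_I(e_i)$ for each new $i$ with
$\lambda_i^t>K^{0.03}$. Stop when $\Psi(\xi^{t+1})-\Psi(\xi^t)\le K^{0.03}$.
This takes $O(K^{0.97}\ln n)$ iterations, and Lemma~\ref{lem:pot}$(iii)$ gives
the bound on solves.

Let $\mathcal I$ be the set of $i$ for which $p_I(e_i)$ was added. Apply
Lemma~\ref{lem:cut} with
$y=\lambda^t-v+(\lambda^{t+1}-\lambda^t)_{\mathcal I}$, and then
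Lemma~\ref{lem:pot}$(i),(ii)$. This gives $[\lambda^{t+1}]/2\le16K^{0.06}$. In
each pair, call the smaller coordinate of $\lambda^{t+1}$ low, and call it
exceptional if it is at least $\beta$. There are at most $16K^{0.66}$
exceptions.

Below, sums run over the other low coordinates. The function
$\Psi-K^{0.25}\sum(\lambda_i-\beta)_+$ is convex and equals $\Psi$ near
$\xi^{t+1}$, so $\xi^{t+1}$ minimizes it too. Hence
$\sum(\lambda_i-\beta)_+=O(K^{0.75}\ln n)$ on $\cZ(\cP)$. Adding
$\beta K^{1.01}$ finishes the proof.
\end{proof}

We refer to this procedure as \emph{classifying} the pairs.

\section{The randomized preconditioner}

Put $s=\lceil K\omega^{-172}\rceil$, $k=\lceil\omega^{1372}\rceil$ and
$\tau=R^{-1/2}$. Once for the whole task \eqref{goal}, draw independent
standard Gaussian matrices $\Omega_1,\dots,\Omega_R\in\R^{n\times s}$ and form
the \emph{sketches}
\[
\tilde S_r=s^{-1}S\,\Omega_r\Omega_r\tr .
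\]
This costs $Rs=O(K/\omega)$ solves. Let $\|z\|_{(b)}$ be the Euclidean norm of
the $b$ entries of $z$ that are largest in modulus. It is a norm.

The next method uses the sketches of $S$ to treat a rescaled problem.

\medskip\noindent\textbf{Method 3.1.} The input is a scaling $\Sigma$ that
differs from $I$ on at most $4K/a$ pairs. Let $S'$ be the contraction of
$\Sigma\Gamma$. Start with the set of pairs $\cA_1=\emptyset$, and with
$c_j=0\in\R^n$ and $\gamma_j=1/n$ for $j\le n$. Call $j$ \emph{active} while
$\gamma_j\le1/(R^2k)$. For $r=1,\dots,R$:
\begin{enumerate}
\item Let $D_r$ be the scaling that equals $\omega^{10}$ at the low coordinate
of each pair in $\cA_r$, and equals $1$ outside $\cA_r$. Let $\Pi_r$ be the
projection onto the coordinates outside $\cA_r$. For a contraction $X$ put
\[
\Theta_r(X)=\omega^{-10}\,\Pi_rN_X\tr(N_XD_r^{-1}N_X\tr)^{-1}
\in\R^{2n\times n}.
\]
\item Choose a contraction $\hat S_r$ such that, with
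$\Theta_r=\Theta_r(\hat S_r)$, the choice $X=\hat S_r$ minimizes
\[
\sum_{j\text{ active}}\gamma_j\|\Theta_r(Xe_j-c_j)\|_{(b)}^2
\]
over all contractions $X$. Put $m_{rj}=\|\Theta_r(\hat S_re_j-c_j)\|_{(b)}^2$.
\item Replace each $c_j$ by the point of least norm in
\[
\{c:\ \|c\|\le1,\ \|\Theta_l(c-\tilde S_le_j)\|_{(b)}\le\tau
\text{ for all }l\le r\},
\]
unless this set is empty. Let $\ell_{rj}$ be the increase of $\|c_j\|^2$. For
active $j$, multiply $\gamma_j$ by $1+m_{rj}/4-\ell_{rj}/2$.
\item Estimate the squared row norms of $\Theta_r(S'-S)$ by applying this
matrix to $O(\ln n)$ fresh Gaussian vectors and averaging squares. Classify
the pairs that contain a row with estimate at least $1/R$. Add them to $\cA_r$
to obtain $\cA_{r+1}$.
\end{enumerate}
With $F_r=N_{\hat S_r}\tr(N_{\hat S_r}D_r^{-1}N_{\hat S_r}\tr)^{-1}
N_{\hat S_r}$, return
\[
Q=\frac1R\sum_r(\omega^{-5}D_r+2\omega^5F_r),\qquad
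\hat G=\frac{4\omega^{15}}R\sum_r\Theta_rN_{\hat S_r},\qquad
L=\frac{4\omega^{15}}R\sum_r\Theta_r .
\]

\medskip
Step 2 is possible by Kakutani's fixed point theorem, since the objective is
convex in $X$ and continuous in $(X,\hat S_r)$. The number $y\tr F_ry$ is the
squared $D_r$-distance from $y$ to $\ker N_{\hat S_r}$. Hence
$0\preceq F_r\preceq D_r$. Since
$\Theta_rN_{\hat S_r}=\omega^{-10}\Pi_rF_r$ and the singular values of
$N_{\hat S_r}$ are at least $1$, we get $\|\Theta_r\|\le1$.

By the usual $\chi^2$ tail bound, all estimates of one round are within a
factor $2$ of the truth with probability at least $1-n^{-2}$. We then call
them \emph{accurate}. By Lemma~\ref{lem:cayley}$(ii)$,
$\|\Theta_r(S'-S)\|_F^2\le32K/a$. So with accurate estimates the number of
pairs in $\cA_r$ satisfies
\begin{equation}\label{sizeA}
|\cA_r|\le64KR^2/a=O(K\omega^{426})\le K^{1.01},
\end{equation}
and Lemma~\ref{lem:class} applies. The matrices $\Theta_r$ depend on the
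sketches, also through earlier calls of Method 3.1. The next lemma deals with
this dependence.

\begin{lemma}\label{lem:sketch}
With probability $1-o(1)$ the sketches have the following property. In every
call of Method 3.1 that satisfies \eqref{sizeA}, and for every $r$, fewer than
$k$ indices $j$ have $\|\Theta_r(\tilde S_r-S)e_j\|_{(b)}>\tau$.
\end{lemma}
\begin{proof}
The matrix $\Theta_r$ is a function of $D_1,\dots,D_r$ and
$\tilde S_1,\dots,\tilde S_{r-1}$. The sequence $D_1,\dots,D_r$ is determined
by listing its low coordinates with their rounds of entry. By \eqref{sizeA}
there are at most $\exp(K\omega^{427})$ such sequences. Fix one of them and
condition on $\Omega_1,\dots,\Omega_{r-1}$. Then $\Theta_r$ is fixed. Put
$Z=\Theta_r(\tilde S_r-S)$.

For $\|Y\|_F=1$, the matrix $C=Y\tr\Theta_rS$ has $\|C\|_F\le1$. The variable
$s\langle Y,Z\rangle$ is a sum of $s$ independent copies of
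$g\tr Cg-\operatorname{tr}C$, with $g$ standard Gaussian. Diagonalize the
symmetric part of $C$ and use $\mathbb E\exp(t(g_1^2-1))\le\exp(2t^2)$ for
$|t|\le1/4$. This gives $\mathbb E\exp(s\langle Y,Z\rangle/4)\le\exp(s/8)$,
and hence
\[
\Pr\big[\langle Y,Z\rangle\ge\tau\sqrt k/2\big]
\le\exp\big(s/8-s\tau\sqrt k/8\big)\le\exp(-K\omega^{428}).
\]
If $k$ columns of $Z$ violate the bound, then some $kb$ entries of $Z$ have
Euclidean norm above $\tau\sqrt k$. Take a $1/2$-net of the unit sphere for
each set of $kb$ entries. Then $\langle Y,Z\rangle\ge\tau\sqrt k/2$ for some
net point $Y$. There are at most $(10n^2)^{kb}\le\exp(K\omega^{427})$ net
points, because $kb=O(K\omega^{418})$. A union bound over net points,
sequences and rounds completes the proof.
\end{proof}

\begin{lemma}\label{lem:prec}
Assume the property in Lemma~\ref{lem:sketch} and accurate estimates. Let
$\cL$ contain all low coordinates marked in Method 3.1, and put $G=LN_{S'}$.
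Then $Q$ is symmetric positive definite, the norms of $Q,L,G,\hat G$ are
$O(\omega^{15})$, and
\begin{gather}
[y]\le\|y\|_Q^2\le y\tr\hat Gy+3\omega^{-5}\|y\|^2+3\omega^{15}\|y_\cL\|^2
\quad\text{for all }y,\label{maj}\\
\|(G-\hat G)_{\cY\cX}\|_F^2\le T\omega^{-54}
\quad\text{whenever }|\cX|,|\cY|\le b.\label{frob}
\end{gather}
\end{lemma}
\begin{proof}
The norm bounds follow from $0\preceq F_r\preceq D_r$ and $\|\Theta_r\|\le1$.

Write $y=y_0+z$ with $y_0\in\ker N_{\hat S_r}$ and
$\|z\|_{D_r}^2=y\tr F_ry$. Since $[y_0]\le0$,
\[
[y]=[y_0]+2[y,z]-[z]\le2\|y\|_{D_r}\|z\|_{D_r}+\|z\|_{D_r}^2
\le\omega^{-5}\|y\|_{D_r}^2+2\omega^5y\tr F_ry .
\]
Next, $2y_{\cA_r}\tr F_ry\le y\tr F_ry+\|y_{\cA_r}\|_{D_r}^2$, and so
\[
y\tr F_ry\le2y\tr\Pi_rF_ry+\omega^{-10}\|y\|^2+\omega^{10}\|y_\cL\|^2 .
\]
Also $\|y\|_{D_r}^2\le\|y\|^2+\omega^{10}\|y_\cL\|^2$. Averaging over $r$
gives \eqref{maj}.

Call $j$ \emph{bad} if it violates the bound of Lemma~\ref{lem:sketch} in some
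round. There are at most $Rk$ bad indices. For all $j$ we have $m_{rj}\le4$,
$\ell_{rj}\ge0$ and $\sum_r\ell_{rj}\le1$. If $j$ is not bad, then $Se_j$ lies
in the nested convex sets of step 3, and $c_j$ moves by at most
$\ell_{rj}^{1/2}$ in round $r$. So, for the value of $c_j$ at the start of
that round,
\begin{equation}\label{col}
\|\Theta_r(Se_j-c_j)\|_{(b)}^2\le(\ell_{rj}^{1/2}+2\tau)^2\le2\ell_{rj}+8/R .
\end{equation}
Comparing $\hat S_r$ with $X=S$ in step 2 gives
\[
\sum_{j\text{ active}}\gamma_jm_{rj}
\le\sum_{j\text{ active}}\gamma_j(2\ell_{rj}+8/R)+4/R,
\]
where the last term accounts for the bad indices. Thus one round changes the
total weight $\gamma$ to at most $(1+2/R)\gamma+1/R$, and the total stays
below $15$. In particular at most $15R^2k$ indices become inactive.

If $j$ stays active, then $\ln(1+m/4-\ell/2)\ge m/8-\ell$ gives
$\sum_rm_{rj}\le8+8\ln(15n)$. If $j$ is also not bad, \eqref{col} yields
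\[
\sum_r\|\Theta_r(S-\hat S_r)e_j\|_{(b)}^2=O(\ln n).
\]
These sums over all the remaining $j$ total $O(R^3k)\le b$.

Now fix a row $i$. Its estimate reaches $1/R$ in at most one round, because
row $i$ of $\Theta_r$ is zero afterwards. Hence
$\sum_r\|e_i\tr\Theta_r(S'-S)\|^2\le2+4$.

Finally,
\[
(\hat G-G)z=\frac{4\omega^{15}}R\sum_r
\Theta_r\big((S-\hat S_r)+(S'-S)\big)z^- .
\]
Use convexity of $\|\cdot\|_F^2$, and bound the first term by columns and the
second by rows. The left side of \eqref{frob} is then
$O(\omega^{30}R^{-1}b\ln n)=O(T\omega^{-55}\ln n)$.
\end{proof}

\section{The iterative method}

The method runs in stages. In a stage with matrices $\Sigma,Q,L$, a product
with $G$ or $G\tr$ costs one solve. So does each of the following operations.
\begin{itemize}
\item To \emph{cut with} $u\in\R^n$, take $p\in\Sigma\Gamma$ with $p^+=u$ and
add $\Sigma^{-1}p$ to $\cP$. By Lemma~\ref{lem:cayley}$(i)$, afterwards
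\begin{equation}\label{cut}
u\tr N_{S'}\Sigma(\lambda-v-\pi)=0\qquad\text{on }\cZ(\cP).
\end{equation}
\item To \emph{exclude} $y\in\R^{2n}$, add $p_{\Sigma Q\Sigma}(\Sigma^{-1}y)$
to $\cP$. By Lemma~\ref{lem:cut} and \eqref{maj}, every $y$ in the span of the
vectors excluded in this stage satisfies
\begin{equation}\label{excl}
\|\Sigma(\lambda-v)-y\|_Q\ge1\qquad\text{on }\cZ(\cP).
\end{equation}
\end{itemize}

A stage keeps a known model $\tilde G$ of $G$ and a set $\cY$ of rows. Write
\[
E=G-\tilde G,\qquad |z|_\cY=\max\{\|z_\cY\|,\|z\|_\infty\},\qquad
\theta=\omega^{-24}.
\]
To \emph{correct with} a vector $\delta$, first add to $\cY$ a row where
$E\delta$ is largest in modulus. Then put
$\phi=(E\delta)_\cY/\|(E\delta)_\cY\|$ and replace $\tilde G$ by
$\tilde G+\phi\phi\tr E$. This costs two solves and replaces $E$ by
$(I-\phi\phi\tr)E$.

\medskip\noindent\textbf{Method 4.1.} Set $\cP=\{0\}$ and draw the sketches.
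Repeat the following stage until $\cZ(\cP)$ is empty.
\begin{enumerate}
\item Let $\xi^\circ$ minimize $\Phi$ on $\cZ(\cP)$. Let $\cU$ be the set of
pairs that contain a coordinate with $\lambda^\circ_i>a$. There are at most
$4K/a$ of them. Classify them. Let $\Sigma$ be the scaling that equals
$K^{0.02}$ at their low coordinates and $1$ outside $\cU$.
\item Run Method 3.1. Let $\cL$ and $\cE$ be the sets of all low and all
exceptional coordinates marked in steps 1 and 2. Put
\[
\Psi=\Phi+K^{0.1}\sum_{i\in\cL\setminus\cE}\rho(\lambda_i),\qquad
\tilde G=\hat G,\qquad \cV=\{0\},\qquad \cY=\cF=\emptyset .
\]
\item For $t=0,1,\dots$ perform the following iteration.
\begin{enumerate}
\item Let $\xi^t$ minimize $\Psi$ on $\cZ(\cP)$. If
$\Psi(\xi^t)>\Phi(\xi^\circ)+T\omega/2$, end the stage.
\item Add to $\cF$ every $i\in\cE$, every $i$ with $\lambda^t_i>K^{0.03}$, and
every $i$ outside $\cU$ with $\lambda^t_i>\omega^2$. For each new $i\in\cF$,
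copy column $i$ of $G$ into $\tilde G$ and cut with $N_{S'}e_i$.
\item Compute $g=G\Sigma(\lambda^t-v-\pi^t)$. For the rest of the iteration,
and always with the current $\cP$, let
\[
\cT=\{\xi\in\cZ(\cP):\Psi(\xi)\le\Psi(\xi^t)+\omega\},\qquad
y(\xi)=\Sigma(\lambda-\lambda^t).
\]
Call $\xi\in\cT$ \emph{plausible} if $|g+\tilde Gy(\xi)|_\cY\le\theta$.
\item Suppose there are plausible $\xi,\xi'$ such that
$\delta=y(\xi)-y(\xi')$ has $Q$-distance at least $1$ from $\cV$. Compute
$G\delta$. If $|E\delta|_\cY>\theta$, correct with $\delta$. Otherwise
\emph{accept} $\delta$: exclude it, add it to the span $\cV$, and add to $\cY$
every row $i$ for which the sum of $(G\delta)_i^2$ over all accepted $\delta$
has reached $\theta^2$.
\item Suppose instead that there are no such $\xi,\xi'$. If some $\xi$ is
plausible, exclude $\Sigma(\lambda-v)$ for one such $\xi$. If $\cT$ is now
nonempty, choose $f$ with
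\begin{equation}\label{sep}
|f\tr z|\le|z|_\cY\ \text{ for all }z,\qquad
f\tr(g+\tilde Gy(\xi))\ge\theta\ \text{ for all }\xi\in\cT,
\end{equation}
and cut with $L\tr f$. If $\cT$ is still nonempty, take any $\xi\in\cT$ and
correct with $\delta=y(\xi)$.
\end{enumerate}
\end{enumerate}

The vector $f$ exists. After the exclusion in (e) no plausible point remains,
since by \eqref{excl} it would form with $\xi$ a pair as in (d). So the convex
set $\{g+\tilde Gy(\xi):\xi\in\cT\}$ can be separated from the ball
$|z|_\cY\le\theta$.

Every iteration thus ends with a correction, with an acceptance, or with $\cT$
empty. In the last case the minimum of $\Psi$ has grown by more than $\omega$.
We show that this case is the most frequent.

In the next three lemmas we assume \eqref{maj} and \eqref{frob} and consider
the first $T$ iterations of one stage, or all of them if there are fewer. For
$\sigma\ge a$, let $\cX(\sigma)$ be the set of coordinates outside $\cU$ at
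which some $\lambda^t$, or some $\lambda$ used to form a vector $\delta$,
exceeds $3\sigma$.

\begin{lemma}\label{lem:inc}
We have $|\cX(\sigma)|=O(T\omega\sigma^{-1}\ln^2n)$ and
$|\cF|=O(T\omega^{-1}\ln^2n)$. For any vector $\delta$ in (d) or (e), let
$\delta'=\delta-\delta_\cF$, with $\cF$ taken at that or any later time. Then
\begin{equation}\label{inc}
\|\delta'\|^2=O(\omega^3),\qquad
\|\delta'_{\cU\cup\cL}\|^2=O(\omega^{-999}),\qquad
\|\delta'-\delta'_{\cX(\sigma)}\|^2=O(\sigma\omega).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pot}$(i)$ for $\Phi$, we have
$\|h(\lambda^0)-h(\lambda^\circ)\|^2\le T\omega/2$. By
Lemma~\ref{lem:pot}$(iii)$, the maximal squared deviations of the
$h(\lambda^t)$ from $h(\lambda^0)$ sum to $O(T\omega\ln^2n)$. At most $2T$
other points are used, and for each of them $\eta=h(\lambda)-h(\lambda^t)$
satisfies
\[
\|\eta\|^2\le\omega,\qquad \|\eta_{\cL\setminus\cE}\|^2\le\omega K^{-0.1}.
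\]
So the maximal squared deviations from $h(\lambda^\circ)$, over all these
points, sum to $O(T\omega\ln^2n)$. By Lemma~\ref{lem:pot}$(ii)$, each
$i\in\cX(\sigma)$ contributes at least $\sigma/4$. This bounds
$|\cX(\sigma)|$. It follows that
\[
|\cF|\le(R+1)K^{0.7}+O(K^{0.97}\ln^3n)+|\cX(\omega^2/3)|
=O(T\omega^{-1}\ln^2n).
\]

Let $y=y(\xi)$ and $i\notin\cF$. We apply Lemma~\ref{lem:pot}$(ii)$. Outside
$\cU$ we get $y_i^2\le16\omega^2\eta_i^2$, and $y_i^2\le16\sigma\eta_i^2$ if
also $i\notin\cX(\sigma)$. In $\cU$ we get $y_i^2\le16K^{0.07}\eta_i^2$ at the
coordinates marked low in step 1, and $y_i^2\le16K^{-0.01}\eta_i^2$ at their
partners. Since $K^{-0.01}=\omega^{-1000}$, summing gives \eqref{inc}.
\end{proof}

\begin{lemma}\label{lem:corr}
There are $O(T\omega^{-3})$ corrections.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:cayley}$(i)$ and \ref{lem:pot}$(i)$,
\begin{equation}\label{pi}
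\|N_{S'}\Sigma(\pi-\pi^t)\|\le(\omega/K)^{1/2}\qquad\text{on }\cT .
\end{equation}

We first bound $|\cY|$. For an accepted $\delta$, the cuts in (b) make
$N_{S'}(\delta-\Sigma(\pi-\pi'))$ orthogonal to $N_{S'}\delta_\cF$. So its
norm is at most $\|N_{S'}(\delta'-\Sigma(\pi-\pi'))\|$. By \eqref{inc} and
\eqref{pi}, $\|N_{S'}\delta\|^2=O(\omega^3)$ and
$\|G\delta\|^2=O(\omega^{33})$. Therefore
$|\cY|\le T+O(T\omega^{33}\theta^{-2})\le b$. Also $\cX=\cX(a)$ has at most
$b$ elements.

Next, every correction has $|E\delta|_\cY\ge\theta/2$. This is clear in (d).
In (e), the last cut gives $f\tr(g+G\delta)=f\tr G\Sigma(\pi-\pi^t)$ by
\eqref{cut}. This is at most $\theta/2$, by \eqref{pi} and $\|f\|\le1$.
Comparing with \eqref{sep} gives $f\tr E\delta\le-\theta/2$. In both cases,
therefore, $\phi\tr E\delta\ge\theta/2$.

The columns of $E$ in $\cF$ are zero, and $\|E\|=O(\omega^{15})$ because
$\|E\|$ never increases. By \eqref{inc} with $\sigma=a$,
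\[
\|E(\delta-\delta'_\cX)\|=O(\omega^{15}\sqrt{a\omega})\le\theta/4 .
\]
Hence $\|(E\tr\phi)_\cX\|^2\ge\theta^2/(16\|\delta'\|^2)=\Omega(\omega^{-51})$.
Take $\cY$ to be the final set of rows, which contains the support of $\phi$.
The correction lowers $\|E_{\cY\cX}\|_F^2$ by exactly $\|(E\tr\phi)_\cX\|^2$,
and no step raises it. Now apply \eqref{frob}.
\end{proof}

\begin{lemma}\label{lem:acc}
There are fewer than $T/4$ acceptances.
\end{lemma}
\begin{proof}
Suppose that the accepted vectors form the $l\ge T/4$ columns of a matrix
$\Delta$. Each has $Q$-distance at least $1$ from the span of the earlier
ones, so
\begin{equation}\label{det}
\det(\Delta\tr Q\Delta)\ge1 .
\end{equation}

Let $\cX=\cX(\omega^{-40})$, so that $|\cX|=O(T\omega^{41}\ln^2n)\le b$. When
$\delta$ is accepted,
$|G\delta|_\cY\le|\tilde G\delta|_\cY+|E\delta|_\cY\le3\theta$. So a row of
$G\Delta$ gathers squared norm at most $10\theta^2$ up to the time it joins
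$\cY$. The rows already in $\cY$ gather at most $9\theta^2$ together at each
acceptance. Hence the rows $\cX$ of $G\Delta$ have squared Frobenius norm at
most
\begin{equation}\label{rows}
10\theta^2|\cX|+9\theta^2T\le T\omega^{-6}.
\end{equation}

By \eqref{frob}, at most $T\omega^{-46}$ singular values of
$(G-\hat G)_{\cX\cX}$ exceed $\omega^{-4}$. Take the final $\cF$. Let
$\mathcal C$ be the space of all $c\in\R^l$ such that $(\Delta c)_\cF=0$ and
$(\Delta c)_\cX$ is orthogonal to the corresponding right singular vectors.
Its codimension is $l_0=O(T\omega^{-1}\ln^2n)$. For $c\in\mathcal C$ and
$y=\Delta c$,
\begin{align*}
y\tr\hat Gy&=y_\cX\tr Gy+y_\cX\tr(\hat G-G)y_\cX
+y_\cX\tr(\hat G-G)(y-y_\cX)+(y-y_\cX)\tr\hat Gy\\
&\le\|y\|\,\|(Gy)_\cX\|+\omega^{-4}\|y\|^2+O(\omega^{15})\|y\|\,\|y-y_\cX\| .
\end{align*}
On $\mathcal C$, the vector $y$ is unchanged if the rows $\cF$ of $\Delta$ are
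set to zero. So, summing over an orthonormal basis of $\mathcal C$,
\eqref{inc} and \eqref{rows} give
\begin{gather*}
\sum\|y\|^2=O(T\omega^3),\qquad \sum\|y-y_\cX\|^2=O(T\omega^{-39}),\\
\sum\|y_\cL\|^2=O(T\omega^{-999}),\qquad \sum\|(Gy)_\cX\|^2\le T\omega^{-6}.
\end{gather*}
By \eqref{maj} and the Cauchy--Schwarz inequality,
$\sum\|y\|_Q^2=O(T/\omega)$.

Extend the basis to an orthonormal basis of $\R^l$. Every unit vector $c$ has
$\|\Delta c\|_Q^2\le n^3$, because the columns of $\Delta$ have norm at most
$8K^{1.02}$. Hadamard's inequality and the inequality of arithmetic and
geometric means give
\[
\det(\Delta\tr Q\Delta)\le n^{3l_0}\,\big(O(1/\omega)\big)^{l-l_0}<1,
\]
since $l_0\ln n=o(T)$. This contradicts \eqref{det}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $c=10^{-6}$. There is a randomized method, in the model of
Definition~\ref{def:solve}, with the following property. Given any monotone
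HLCP \eqref{hlcp}, a $\mu$-centered point $(x^0,w^0)$ and
$0<\varepsilon\le1/2$, it returns a feasible point with
$x\tr w\le\varepsilon\,(x^0)\tr w^0$. Its expected number of solves is
\[
O\big(n^{1/2-c}\log(1/\varepsilon)\big).
\]
\end{theorem}
\begin{proof}
It suffices to solve \eqref{goal} with $O(n^{1/2-c})$ expected solves and to
repeat this $\lceil\log_2(2/\varepsilon)\rceil$ times. For bounded $n$, take
$\cP=\Gamma$ at a cost of $n$ solves. Then $\cZ(\cP)$ is empty by
Lemma~\ref{lem:cut}. For large $n$, run Method 4.1.

Assume the property in Lemma~\ref{lem:sketch} and accurate estimates. By
Lemmas~\ref{lem:corr} and \ref{lem:acc}, if a stage completes $T$ iterations,
then more than $T/2$ of them raise the minimum of $\Psi$ by more than
$\omega$. Since $\Psi(\xi^0)\ge\Phi(\xi^\circ)$, the stage then ends. By
Lemma~\ref{lem:class},
\[
\Psi-\Phi=O(K^{0.1}RK^{0.8}\ln n)\le T\qquad\text{on }\cZ(\cP).
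\]
So every completed stage raises the minimum of $\Phi$ by at least $T\omega/4$.
As $\Phi=O(K\ln n)$, the set $\cZ(\cP)$ is empty after $O(K\ln n/(T\omega))$
stages. Lemma~\ref{lem:dual}$(ii)$ then gives a solution of \eqref{goal}
without further solves.

A stage uses $O(RK^{0.97}\ln^3n)\le T$ solves in steps 1 and 2, and
$O(T+|\cF|)=O(T)$ solves in step 3. With the sketches, the total is
\[
O(K\omega^{-1}\ln n)=O\big(n^{1/2-5\cdot10^{-6}}\ln n\big).
\]
These stages contain fewer than $n$ rounds of estimates, so our assumptions
hold with probability $1-o(1)$. If \eqref{sizeA} fails or this budget is
exceeded, start again with new random numbers. The expected number of attempts
is bounded. The output is always correct, because $\cP\subseteq\Gamma$ at all
times.
\end{proof}

For the EHLCP \eqref{box}, a centered point can be written down.

\begin{theorem}\label{thm:box}
In \eqref{box}, let $d>0$ and $x\tr H_1x\ge\sigma\|x\|^2$ for all $x$, where
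$\sigma\ge0$. Put $g=q+H_1d/2$ and $\mu=\max_id_i|g_i|$, and let
$0<\varepsilon\le1/2$. A randomized method finds $w,x_1,x_2$ that satisfy the
linear equation and the inequalities in \eqref{box}, with
\[
\sigma\|x_1-x_1^*\|^2\le w\tr x_1+(d-x_1)\tr x_2\le\varepsilon n\mu
\]
for every solution $(w^*,x_1^*,x_2^*)$. It accesses $H_1$ through the product
$H_1d$ and through an expected number $O(n^{1/2-c}\log(1/\varepsilon))$ of
linear systems with $H_1+B$ or its transpose, where $B$ is positive definite.
\end{theorem}
\begin{proof}
The problem is a monotone HLCP of order $2n$ in the variables $(x_1,x_2)$ and
$(w,d-x_1)$, with $M=I$ and
$H=\left(\begin{smallmatrix}H_1&I\\-I&0\end{smallmatrix}\right)$. A matrix
$H+B$ is the sum of $\operatorname{diag}(H_1,0)$ and a known positive definite
matrix. Schur complements of positive definite matrices are positive definite.
So eliminating the second block leaves one system of the stated form.

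If $\mu=0$, then $x_1=d/2$, $w=x_2=0$ is a solution. Otherwise take $x_1=d/2$,
$(x_2)_i=3\mu/d_i$ and $w=g+x_2$. All $2n$ complementary products lie in
$[\mu,2\mu]$, so Theorem~\ref{thm:main} applies. Finally, by complementarity
of the solution and nonnegativity,
\[
(x_1-x_1^*)\tr H_1(x_1-x_1^*)=(x_1-x_1^*)\tr(w-w^*-x_2+x_2^*)
\le w\tr x_1+(d-x_1)\tr x_2 .
\]
\end{proof}

\section{The lower bound for deterministic methods}

For a subspace $\cS\subseteq\R^n$, let $M$ and $H$ be the orthogonal
projections onto $\cS$ and $\cS^\perp$, and let $q=Me-He$. Then
$\Gamma=\cS\times\cS^\perp$ and $(e,e)$ is $1$-centered. The HLCP expresses
optimality for the linear program $\min\{e\tr x:x\in e+\cS,\ x\ge0\}$.

\begin{lemma}\label{lem:spike}
Let $l$ be sufficiently large, let $\cQ\subseteq\R^l\times\R^l$ be a subspace
of dimension at least $l+1$, and let at most $l/6$ indices be forbidden. There
are orthogonal unit vectors $z,y\in\R^l$ and distinct allowed indices
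$i,i',j,j'$ such that
\[
\cQ\cap(\R z\times\R y)\ne\{0\},\qquad
\min\{z_i,-z_{i'},y_j,-y_{j'}\}\ge1/24 .
\]
\end{lemma}
\begin{proof}
We may assume $\dim\cQ=l+1$. The conclusion is preserved under limits, so we
may also assume that $\cQ$ projects onto both factors. It is unchanged when
the second factor is multiplied by $t>0$. Let $\Pi$ be the orthogonal
projection onto the rescaled $\cQ$. The trace of its first diagonal block
tends to $l$ as $t\to0$ and to $1$ as $t\to\infty$. So we can make both block
traces equal to $(l+1)/2$. Each block then has at least $l/3$ diagonal entries
that are at least $1/4$. By counting dimensions, $\cQ$ contains unit vectors
$p_\pm$ of the form $(u_\pm,\pm u_\pm)$.

A vector of norm at most $1$ has at most $1600$ entries above $1/40$ in
modulus. So we can choose, one after another, positions $i,i'$ in the first
block and $j,j'$ in the second with the following properties. The indices are
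distinct and allowed. The four diagonal entries of $\Pi$ are at least $1/4$.
The entries of $\Pi$ between these positions, and the entries of $p_\pm$ at
them, are at most $1/40$ in modulus.

Let $f=\Pi(e_i-e_{i'},e_j-e_{j'})$, so that $\|f\|\le2$. Adding $tp_+$ or
$tp_-$, with a suitable $|t|\le2$, raises the smaller of $\|f^+\|,\|f^-\|$ to
the larger. The result lies in $\cQ$, has norm less than $3$, and has
orthogonal blocks. Its four chosen entries have the required signs and modulus
at least $1/4-5/40=1/8$. Normalizing the blocks gives $z$ and $y$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is $c_0>0$ such that the following holds for all large $n$. Suppose a
deterministic method starts from $(e,e)$ and makes at most $c_0\sqrt n$
solves. Then for some $\cS$ it fails to return a feasible point with gap below
$0.8n$.
\end{theorem}
\begin{proof}
If the columns of $Z$ are a basis of $\cS$, then $J_B=Z(Z\tr BZ)^{-1}Z\tr$, so
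$J_B\tr=J_{B\tr}$. One solve determines $q$. A solve with $u\ne0$ is
determined by any nonzero vector of $\Gamma$ in the $(n+1)$-dimensional space
$\{(x,w):w+Bx\in\R u\}$. It therefore suffices to study the following game in
dimension $l$. In each of $t$ rounds, a deterministic strategy names a
subspace of $\R^l\times\R^l$ of dimension at least $l+1$ and receives a
nonzero vector from it.

\emph{Claim.} Let $l-4t\ge n/2$ and $\gamma\in\R^l_+$. There are answers, and
subspaces $\cS_0,\cS_1$, such that both spaces $\cS_0\times\cS_0^\perp$ and
$\cS_1\times\cS_1^\perp$ contain all answers. Moreover there are
$z^*\in\cS_1$ and $y^*\in\cS_0^\perp$ that equal $-1$ at $l-4t$ indices, are
nonnegative elsewhere, and satisfy
\[
\max\{\gamma\tr|z^*|,\gamma\tr|y^*|\}\le(1+204/\sqrt n)^t\,\gamma\tr e .
\]

For $t=0$ take $\cS_1=\R^l$ and $\cS_0=\{0\}$. For $t>0$, let $\bar\gamma$ be
the mean weight and forbid the indices of weight above $6\bar\gamma$. Answer
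the first query by Lemma~\ref{lem:spike}. Put
\[
z^\circ=|y_{j'}|e_j+y_je_{j'},\quad y^\circ=|z_{i'}|e_i+z_ie_{i'},\quad
\mathcal W=\operatorname{span}(z,z^\circ)\times\operatorname{span}(y,y^\circ).
\]
For $x,w\in\R^{l-4}$, supported off the four indices, put
$Ax=x-(y\tr x/y_j)e_j$ and $A'w=w-(z\tr w/z_i)e_i$. For any
$\cS'\subseteq\R^{l-4}$, the spaces
\[
\cS=\operatorname{span}(z,z^\circ)\oplus A\cS',\qquad
\operatorname{span}(y,y^\circ)\oplus A'\cS'^\perp
\]
are orthogonal, and their dimensions sum to $l$. So the second one is
$\cS^\perp$.

A later query that meets $\mathcal W$ nontrivially is answered there. Any
other query meets the $(2l-4)$-dimensional space
$\mathcal W\oplus(A\R^{l-4}\times A'\R^{l-4})$ in dimension at least $l-3$.
Modulo $\mathcal W$, it is a query of the game in dimension $l-4$, and answers
lift back. Apply the induction hypothesis to that game with the weights
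$\gamma+144\bar\gamma|y|$ on the remaining indices. Their sum is at most
$(1+144/\sqrt l)\gamma\tr e$.

Let $z'$ be the vector that it provides in $\cS_1'$. Adding a multiple of
$z^\circ$ to $Az'$ gives $z^*\in\cS_1$ that extends $z'$ by at most one
nonzero entry. This entry is at $j$ or $j'$ and lies in
$[0,24|y|\tr|z'|]$. So
$\gamma\tr|z^*|\le(\gamma+144\bar\gamma|y|)\tr|z'|$. The vector $y^*$ is
obtained in the same way, with $|z|$ in place of $|y|$. To serve both vectors,
we carry one weight vector for each, and forbid an index if either of its
weights exceeds twelve times the corresponding mean. This doubles the
constants $144$ and $204$. So the argument proves the claim with a separate
weight vector for each of $z^*,y^*$ and with $408$ in place of $204$, and this
is the form we use.

Take $l=n$, all weights equal to $1$, and $t\le c_0\sqrt n+1$. For small
$c_0$,
\[
e\tr z^*=\|z^*\|_1-2(n-4t)\le-0.9n,\qquad e\tr y^*\le-0.9n .
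\]
The method returns the same point $(e+\hat z,e+\hat y)$ for $\cS_0$ and
$\cS_1$. Suppose that it is feasible for both. Then $z^*\perp\hat y$, so
\[
0\le(e+z^*)\tr(e+\hat y)\le0.1n+e\tr\hat y .
\]
In the same way $e\tr\hat z\ge-0.1n$. Hence the gap is
$n+e\tr\hat z+e\tr\hat y\ge0.8n$.
\end{proof}

\section{Conclusion}

In the model of Definition~\ref{def:solve}, halving the gap of a monotone HLCP
from a centered point takes $\Omega(\sqrt n)$ solves deterministically and
$O(n^{1/2-c})$ expected solves with randomization. The upper bound covers
linear and convex quadratic programs with a centered start, and the EHLCP
\eqref{box} with a positive semidefinite matrix. We do not know the best
randomized exponent, whether diagonal shifts suffice, or whether the work
between solves can be made efficient. The proof uses monotonicity throughout,
so it says nothing about the general EHLCP with the column W-property.

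\end{document}
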